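\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title[The eigenvector of a spike given the eigenvalues]{The eigenvector of a spike given the eigenvalue trajectories, up to and through the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_t=A+H_t$, with $A$ deterministic and $H_t$ a real symmetric or complex Hermitian Brownian motion. Allez, Bun and Bouchaud showed that, given the eigenvalue trajectories, the overlap between the initial and the current eigenvector of a spike is asymptotically Gaussian at each fixed time before the critical time $t_c$. We prove a pathwise, non-asymptotic version for any $A$ and any simple eigenvalue, with an explicit variance and an explicit error parameter. Suppose next that the spike is the largest eigenvalue and that its distances to the others are bounded above and below. The Gaussian approximation then holds whenever $t_c-t\gg N^{-1/3}$, and this range is sharp. In the window $t-t_c=O(N^{-1/3})$, the conditional law of the overlap process converges to that of an infinite linear diffusion in a random environment whose law depends only on the symmetry class. The limiting conditional law of the leading overlap is almost surely not Gaussian.
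\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a deterministic $N\times N$ matrix, $N\ge2$, which is real symmetric ($\beta=1$, $\F=\R$) or complex Hermitian ($\beta=2$, $\F=\C$). This source is observed through the process
\begin{equation}
X_t:=A+H_t,\qquad t\ge0 .
\end{equation}
The entries of $H_t$ are independent up to symmetry. Off the diagonal they are $N^{-1/2}$ times standard $\F$-valued Brownian motions, normalized by $\E|w(t)|^2=t$. On the diagonal they are $\sqrt{2/(\beta N)}$ times standard real ones. We write $\lambda_i(t)$ and $|\psi_i^t\rangle$ for the eigenvalues and eigenvectors of $X_t$, followed continuously in time, and $a_i=\lambda_i(0)$. The label $1$ is given to a simple eigenvalue $a=a_1$, the spike, which for now may lie anywhere in the spectrum. Our subject is the law of the overlaps
\[
x_i(t):=\langle\psi_i^t|\psi_1^0\rangle
\]
conditionally on all the eigenvalue trajectories. We call it the \emph{quenched} law and denote its expectation by $[\,\cdot\,]$. Put
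\[
S_n:=\frac1N\sum_{j\ne1}\frac1{(a-a_j)^n},\qquad t_c:=\frac1{S_2},\qquad f(t):=1-\frac t{t_c}.
\]

The motion of the eigenvalues was found by Dyson \cite{Dy}. A spike above the rest of the spectrum is absorbed by the bulk near the time $t_c$, through the transition discovered in \cite{BBP} and studied further in \cite{Pe,BV}. Without a spike, the trajectories at a regular edge converge to the Airy$_\beta$ line ensemble \cite{La,HZ,HXX}. For $\beta=2$, versions with outlying paths were introduced in \cite{AFM}.

The eigenvectors diffuse in the environment formed by these trajectories. This point of view appears in \cite{WW} and underlies the results of \cite{BY,Be,MY} on delocalized eigenvectors. Allez, Bun and Bouchaud \cite{ABB} applied it to a spike. For a source with a smooth limiting density and finitely many spikes, and for fixed $t<t_c$, they proved that the quenched law of $\sqrt N(x_1(t)-[x_1(t)])$ tends to a Gaussian. Its variance is given through the solution of a singular integro-differential equation.

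The later works on the eigenvector of a spike that we know concern the unconditional law at one time. Capitaine and Donati-Martin \cite{CD} treated a fixed supercritical spike with a full rank source and complex Wigner noise. For covariance matrices see \cite{BDWW}. The critical law was obtained for finite rank sources by Bao and Wang \cite{BW} when $\beta=2$, and by Bao, Wang and Zhu \cite{BWZ} when $\beta=1,2$. The latter work uses the Airy--Green function of Bykhovskaya, Gorin and Sodin \cite{BGS}. These results determine neither the quenched law nor the dependence on time.

Our first theorem needs no assumption on $A$ beyond the simplicity of $a$. The second needs the following one, which does not require a limiting density.

\begin{hypothesis}\label{hyp}
There is a constant $C_0$ such that $C_0^{-1}\le a-a_j\le C_0$ for all $j\ne1$ and all $N$.
\end{hypothesis}

The paper is arranged as follows. Section \ref{s:traj} recalls the equations of motion and rewrites them in a frame attached to the spike. In Section \ref{s:iso} we couple the path of $x_1/[x_1]$ with a Brownian motion independent of the eigenvalues (Theorem \ref{t:gauss}). In the setting of \cite{ABB} this gives the variance in closed form and the rate $N^{-1/2+\delta}$. Under Hypothesis \ref{hyp} it gives a quenched functional central limit theorem whenever $N^{1/3}(t_c-t)\to\infty$. Section \ref{s:crit} treats the remaining window $t-t_c=O(N^{-1/3})$ under Hypothesis \ref{hyp}. There the quenched law of the process of overlaps has a random, universal and non-Gaussian limit (Theorem \ref{t:crit}). Averaging over the eigenvalues extends the limit theorem of \cite{BW,BWZ}, in the case of one critical spike, to sources of arbitrary rank and to the whole process. Two proofs are deferred to the appendices.

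\section{Trajectories of the eigenvalues and of the overlaps}\label{s:traj}

\subsection{The two diffusion processes}
Almost surely the eigenvalues are distinct at all positive times, and
\begin{align}
d\lambda_i&=\sqrt{\frac2{\beta N}}\,dB_i+\frac1N\sum_{k\ne i}\frac{dt}{\lambda_i-\lambda_k},\label{dbm}\\
dx_i&=\frac1{\sqrt N}\sum_{k\ne i}\frac{x_k\,dw_{ik}}{\lambda_i-\lambda_k}-\frac1{2N}\sum_{k\ne i}\frac{x_i\,dt}{(\lambda_i-\lambda_k)^2};\label{flow}
\end{align}
see \cite[Section 4.3]{AGZ} and \cite{BY}. The $B_i$ are standard real Brownian motions and the $w_{ik}=\overline{w_{ki}}$, $i<k$, are standard $\F$-valued ones, all independent. For $\beta=2$, equation \eqref{flow} fixes the evolution of the phases. Eigenvectors issued from a multiple eigenvalue of $A$ are defined for $t>0$ only and are given independent uniform phases.

The eigenvalues form the strong solution of \eqref{dbm}, so the $w_{ik}$ remain Brownian motions under the quenched law. In particular
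\[
[x_i(t)]=m(t)\delta_{i1},\qquad m(t):=\exp\Big(-\frac1{2N}\int_0^t\sum_{j\ne1}\frac{ds}{(\lambda_1-\lambda_j)^2}\Big).
\]

\subsection{The spectrum seen from the spike}\label{s:frame}
For $0<t<t_c$ define, with $\Delta:=\min_{j\neq1}|a-a_j|$,
\begin{equation}\label{param}
r(t):=\frac t{f(t)},\qquad \eps(t)^2:=\frac1N\Big(\frac{S_4\,r(t)^2}2+\frac{S_3^2\,r(t)^3}3\Big),\qquad
\kappa(t):=\eps(t)+\frac{r(t)}{N\Delta^2\eps(t)} .
\end{equation}
Fix $t$, and let $r,\eps,\kappa$ without argument denote the values at $t$. For $s\le t$ we make a projective change of variables, as in the classical Appell transformation:
\[
u:=\frac{r(s)}r\in[0,1],\qquad \ell_i(u):=\sqrt{\frac Nr}\;\frac{\lambda_i(s)-a-sS_1}{f(s)} .
\]
Then $ds=rf(s)^2du$. Brownian motions keep their names after being normalized in the new time. With $b:=rf(s)S_2$ and $h:=\sqrt{Nr}f(s)S_1$ we have $b'=-b^2$, $h'=-bh$ and
\begin{equation}\label{ell}
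d\ell_i=\sqrt{2/\beta}\,dB_i+\Big(\sum_{k\ne i}\frac1{\ell_i-\ell_k}+b\ell_i-h\Big)du .
\end{equation}
Equation \eqref{flow} keeps its form, with $\ell$ in place of $\lambda$ and without the factors of $N$.

For $j\ne1$ let $\eta_j:=1/(\ell_1-\ell_j)$. Set $\eta_*:=\max_j|\eta_j|$, $p_n:=\sum_j\eta_j^n$ and
\[
\pi_1:=p_1+b\ell_1-h,\qquad \pi_2:=p_2-b,\qquad \pi_n:=p_n\quad(n\ge3).
\]
For the eigenvectors we use $Z:=x_1/m$, $z_j:=x_j/m$ and $\theta:=\sum_{j\ne1}\eta_j^2|z_j|^2$. At $u=0$ we have $\ell_1=\pi_1=\pi_2=\theta=0$ and $Z=1$. The definitions give
\begin{equation}\label{basic}
d\ell_1=\sqrt{2/\beta}\,dB_1+\pi_1du,\qquad \frac{m^2}f=\exp\Big(-\int_0^u\pi_2\Big),\qquad dZ=\sum_{j\ne1}\eta_jz_j\,dw_{1j}.
\end{equation}
Since $\pi_4(0)=r^2S_4/N$ and $\pi_3(0)=r^{3/2}S_3/\sqrt N$, we also have
\begin{equation}\label{thetabar}
\eps(s)^2=\int_0^u\bar\theta,\qquad \bar\theta(u):=u\pi_4(0)+u^2\pi_3(0)^2,\qquad 2u^2\eps^2\le\bar\theta(u)\le3\eps^2 .
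\end{equation}
In these variables the equations contain neither $N$ nor $A$.

\begin{lemma}\label{l:ito}
For $n\ge1$, with $c_n=2n(n+1)/\beta-n(n+3)/2$,
\begin{equation}\label{hier}
d\pi_n=\Big(\frac n2\sum_{l=2}^n\pi_l\pi_{n+2-l}+c_n\pi_{n+2}\Big)du+n\sqrt{2/\beta}\Big(\sum_{j\ne1}\eta_j^{n+1}dB_j-\pi_{n+1}dB_1\Big).
\end{equation}
Moreover, with a local martingale $U$ and absolute constants,
\begin{equation}\label{theta}
d\theta=\big(|Z|^2\pi_4+2\pi_2\theta+O(\eta_*^2\theta)\big)du+dU,\qquad \frac{d\langle U\rangle}{du}\le C\big(\eta_*^2\theta^2+\eta_*^4|Z|^2\theta\big).
\end{equation}
\end{lemma}

The computation is in Appendix \ref{a:ito}.

\section{Isolated eigenvectors}\label{s:iso}

\subsection{Gaussian fluctuations for an arbitrary source}

\begin{theorem}\label{t:gauss}
Let $A$ be arbitrary and let $a$ be any simple eigenvalue of $A$. There are a standard $\F$-valued Brownian motion $W$, independent of the eigenvalue trajectories, and a standard real Brownian motion $\widehat B$, determined by them, with the following property. For each $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that for every $t\in(0,t_c)$ the bounds
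\begin{align}
\sup_{s\le t}\Big|\frac{x_1(s)}{m(s)}-1-W\big(\eps(s)^2\big)\Big|&\le\eps(t)\kappa(t)^{1-\delta},\label{g1}\\
\sup_{s\le t}\Big|\frac{m(s)}{\sqrt{f(s)}}-1-\sqrt{\frac2{\beta N}}\,S_3\int_0^{r(s)}\widehat B(v)\,dv\Big|&\le\eps(t)\kappa(t)^{1-\delta}\label{g2}
\end{align}
hold with probability at least $1-c^{-1}\exp(-\kappa(t)^{-c})$.
\end{theorem}

The fluctuations have size $\eps$, so $\kappa^{1-\delta}$ is the relative error. The bound \eqref{g1} describes the quenched fluctuations, and \eqref{g2} describes the part determined by the eigenvalues.

\subsection{Control of the transverse components}
By \eqref{basic}, the bracket of $Z$ has density $\theta$. We therefore compare $\theta$ with $\bar\theta$.

\begin{proposition}\label{p:apriori}
Fix $\delta\in(0,1/10]$ and put $K:=\kappa^{-\delta}$. There are $C,\kappa_0>0$, depending only on $\delta$, such that if $\kappa\le\kappa_0$, then with probability at least $1-e^{-K}$, for all $u\in[0,1]$,
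\begin{gather*}
|\ell_1|\le CK,\qquad|\pi_1|\le1,\qquad|\pi_2|\le CK\eps,\qquad|\pi_3-\pi_3(0)|\le CK^2\kappa\eps,\\
|\pi_4-\bar\theta'|\le CK^2\kappa\eps^2,\qquad|\theta-\bar\theta|\le CK^3\kappa\eps^2\sqrt{u+\kappa^2}.
\end{gather*}
\end{proposition}

\begin{proof}
The hierarchy \eqref{hier} can be closed because a high even power sum controls $\eta_*$. We use repeatedly that a real or complex continuous local martingale $V$ started at $0$ satisfies
\begin{equation}\label{mart}
\P\Big(\sup_{u\le u_0}|V(u)|\ge Kv,\ \langle V,\overline V\rangle_{u_0}\le v^2\Big)\le4e^{-K^2/4}.
\end{equation}

Let $\gamma:=\sqrt{\eps\kappa}$. Then $\eps\le\gamma\le\kappa$ and $\eta_*(0)\le\gamma$. Put $e_3:=\eps$ and $e_n:=\eps^2\gamma^{n-4}$ for $n\ge4$. These scales satisfy
\[
e_{n+1}\le\kappa e_n,\qquad e_le_{n+2-l}\le e_n\quad(3\le l\le n-1).
\]
Initially $|\pi_3|\le\sqrt3\,e_3$ and $|\pi_n|\le2e_n$ for $n\ge4$. Fix an even integer $p\ge2/\delta$. Define $C_3:=2$ and $C_n:=3+\frac n2\sum_{l=3}^{n-1}C_lC_{n+2-l}$. Stop all processes at the first time one of the inequalities
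\begin{equation}\label{boot}
|\pi_2|<K^2\eps,\qquad|\pi_n|<C_ne_n\ \ (3\le n\le p),\qquad|Z|<2,\qquad\theta<4\eps^2
\end{equation}
fails. Until then $\sum_j|\eta_j|^n\le Ce_n$ for $4\le n\le p$, where odd $n$ are handled by Cauchy--Schwarz. Also
\[
\eta_*\le(Ce_p)^{1/p}\le C\gamma\kappa^{-2/p}\le C\gamma K .
\]
Hence, for $3\le n\le p$,
\[
\sum_j|\eta_j|^{n+1}\le CK\kappa e_n,\qquad\sum_j|\eta_j|^{n+2}+|\pi_2\pi_n|\le CK^2\kappa e_n .
\]
The first sum bounds the diffusion coefficient in \eqref{hier}, up to a constant. Outside the exceptional events of \eqref{mart} we obtain
\[
\pi_n(u)=\pi_n(0)+\frac n2\int_0^u\sum_{l=3}^{n-1}\pi_l\pi_{n+2-l}+O(K^2\kappa e_n),\qquad3\le n\le p .
\]
For small $\kappa$ this keeps $|\pi_n|$ strictly below $C_ne_n$. The cases $n=3,4$ are the stated estimates on $\pi_3$ and $\pi_4$.

The drift of $\pi_2$ is $O(K^4\eps^2)=O(\eps)$, and its diffusion coefficient is $O(\sqrt{\pi_6}+|\pi_3|)=O(\eps)$. So $|\pi_2|\le CK\eps$. The drift of $\pi_1$ is $O(\eps)$ and its diffusion coefficient is $O(K^2\eps)$. So $|\pi_1|\le CK^3\eps\le1$. Now \eqref{basic} gives $|\ell_1|\le CK$ and $|Z-1|\le CK\eps$.

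In \eqref{theta} the drift is therefore $\bar\theta'+O(K^2\kappa\eps^2)$. The diffusion coefficient is $O(\gamma K\eps^2+\gamma^2K^2\eps)=O(K^2\kappa\eps^2)$. Applying \eqref{mart} to $U$ for each dyadic $u_0\in[\kappa^2/2,1]$ gives the estimate on $\theta$.

All the inequalities \eqref{boot} have been strictly improved, so no stopping occurs on $[0,1]$. We used \eqref{mart} $O(\log(1/\kappa))$ times, which costs less than $e^{-K}$ in probability for small $\kappa$.
\end{proof}

\subsection{The principal component}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Let $v_j:=x_j/(\lambda_1-\lambda_j)$ for $j\neq1$. Define $d\widetilde W:=\sum_jv_j\,dw_{1j}/\|v\|_2$, using $dw_{12}$ at times when $v=0$. By L\'evy's theorem, $\widetilde W$ is a standard $\F$-valued Brownian motion under the quenched law. It is thus independent of the eigenvalues. Define $W$ and $\widehat B$ by the deterministic time changes
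\[
W(\eps(s)^2):=\int_0^s\sqrt{(\eps^2)'}\,d\widetilde W,\qquad\widehat B(r(s)):=\int_0^s\frac{dB_1}f .
\]

We may assume that $\kappa$ is small, by decreasing $c$. Apply Proposition \ref{p:apriori} with $\delta/10$. In the time $u$, the difference in \eqref{g1} is $\int(\sqrt\theta-\sqrt{\bar\theta})\,d\widetilde W$. By \eqref{thetabar}, on the event of the proposition its bracket is at most
\[
\int_0^{\kappa^2}|\theta-\bar\theta|\,du+\int_{\kappa^2}^1\frac{|\theta-\bar\theta|^2}{2u^2\eps^2}\,du\le CK^6\kappa^2\eps^2\log\frac1\kappa .
\]
So \eqref{mart} bounds the difference by $K^5\kappa\eps\le\eps\kappa^{1-\delta}$.

Next, by \eqref{hier}, the process $\pi_2+2\sqrt{2/\beta}\,\pi_3(0)B_1$ has drift $O(K^2\eps^2)$. Its diffusion coefficient is $O(\sqrt{\pi_6}+|\pi_3-\pi_3(0)|)$, which is $O(K^2\kappa\eps)$ by \eqref{boot} and the proposition. This process is therefore $O(K^3\kappa\eps)$, and \eqref{basic} gives
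\[
\frac m{\sqrt f}=1+\sqrt{2/\beta}\,\pi_3(0)\int_0^uB_1+O(K^3\kappa\eps).
\]
Since $B_1(u)=r^{-1/2}\widehat B(ru)$, this is \eqref{g2}.
\end{proof}

\subsection{Separated spikes}\label{s:sep}
Let $\kappa\le1$. Consider the L\'evy--Prokhorov distance, for the uniform norm on $[0,t]$, between the quenched law of $(x_1/m-1)/\eps$ and the law of $W(\eps(\cdot)^2)/\eps$. Because $W$ is independent of the eigenvalues, \eqref{g1} and Markov's inequality bound this distance by $\kappa^{1-\delta}$, outside an event of probability $(c\kappa)^{-1}\exp(-\kappa^{-c})$. So a quenched functional central limit theorem holds in probability whenever $\kappa\to0$. It holds almost surely if $\kappa$ decays like a power of $N$.

Suppose that $C_0^{-1}\le|a-a_j|\le C_0$ for $j\ne1$. The spike may lie in a gap of the spectrum. Then
\[
\kappa(t)\le\frac C{\sqrt N}\Big(\frac1{f(t)}+\frac{|S_3|}{f(t)^{3/2}}\Big).
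\]
For $t$ away from $t_c$ we recover the theorem of \cite{ABB}, with the rate $N^{-1/2+\delta}$. The approximating Gaussian for $\sqrt N(x_1-m)$ has variance
\[
Nf\eps^2=\frac{t^2S_4}{2(1-tS_2)}+\frac{t^3S_3^2}{3(1-tS_2)^2}.
\]
The approximation remains valid as long as $t_c-t\gg N^{-1/3}$. If $S_3=0$, for instance when the spectrum is symmetric about $a$, it remains valid as long as $t_c-t\gg N^{-1/2}$.

Combining \eqref{g1} and \eqref{g2} gives the unconditional fluctuations too. When $\kappa\to0$, the variable $|x_1|/\sqrt f-1$ is asymptotically Gaussian with variance $(S_4r^2/2+S_3^2r^3)/(\beta N)$. The quenched part of this variance is $\eps^2/\beta$, which is one third of the total when the cubic term dominates.

\section{The critical regime}\label{s:crit}

In this section Hypothesis \ref{hyp} holds and the eigenvalues are labelled in decreasing order. Constants depend only on $C_0$ unless indicated.

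\subsection{The limiting random equation}
Introduce the scales
\[
\nu:=t_cS_3^{2/3}N^{-1/3},\qquad\rho:=(NS_3)^{-1/3},\qquad \mathsf d:=\nu\rho ,
\]
which satisfy $N\mathsf d^2=t_c\nu$ and $t_cS_3\rho=\nu$. For $t=t(\tau):=t_c(1+\nu\tau)$ put
\[
\Lambda_i^N(\tau):=\frac{\lambda_i(t)-a-tS_1}{\mathsf d},\qquad\xi_i^N(\tau):=\frac{x_i(t)}{\sqrt\nu},\qquad\mm^N(\tau):=\frac{m(t)}{\sqrt\nu}.
\]
We regard $\Lambda^N$ and $\xi^N$ as elements of $C(\R,\F)^\N$, with coordinatewise locally uniform convergence. For this purpose paths are held constant before $t=0$, and missing coordinates are set to zero. Let $\mathcal Q^N$ be the quenched law of $\xi^N$.

Call \emph{environment} a sequence of continuous functions $L_1>L_2>\cdots$ for which each series $\varphi_i:=\sum_{k\ne i}(L_i-L_k)^{-2}$ converges locally uniformly. In a given environment consider the system
\begin{equation}\label{sys}
d\xi_i=\sum_{k\ne i}\frac{\xi_k\,dw_{ik}}{L_i-L_k}-\frac12\varphi_i\,\xi_i\,d\tau .
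\end{equation}
Solutions are required to be continuous and adapted, with $\sup_k[|\xi_k(\tau)|^2]$ locally bounded. By \eqref{flow}, $\xi^N$ solves \eqref{sys} in the finite environment $\Lambda^N$ for $\tau>-1/\nu$.

\begin{theorem}\label{t:crit}
There is a random environment $\Lambda$ on $\R$, whose law depends only on $\beta$, with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, the limit
\[
\mm(\tau):=\lim_{T\to\infty}\sqrt T\exp\Big(-\frac12\int_{-T}^\tau\varphi_1\Big)
\]
exists in $(0,\infty)$, and \eqref{sys} with $L=\Lambda$ has exactly one solution on $\R$ that is adapted to the increments of $w$ and has mean $[\xi_i(\tau)]=\mm(\tau)\delta_{i1}$. Let $\mathcal Q_\Lambda$ be its law.
\item[(b)] For every sequence of sources satisfying Hypothesis \ref{hyp}, the pair $(\Lambda^N,\mathcal Q^N)$ converges in law to $(\Lambda,\mathcal Q_\Lambda)$.
\item[(c)] For each $\tau$, almost surely, $\xi_1(\tau)$ has positive variance under $\mathcal Q_\Lambda$, and $\mathcal Q_\Lambda(|\xi_1(\tau)|>y)\le e^{-cy^6}$ for all large $y$. In particular its quenched law is not Gaussian.
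\end{enumerate}
\end{theorem}

This shows that the range found in Subsection \ref{s:sep} is sharp. Assume Hypothesis \ref{hyp} and $0<t_N\le t_c+O(N^{-1/3})$. Then \emph{the quenched law of $x_1(t_N)$ can be centered and scaled so as to tend to a nondegenerate Gaussian if and only if $N^{1/3}(t_c-t_N)\to\infty$.} Indeed, if the condition fails, then $t_N=t(\tau_N)$ with $\tau_N$ convergent along a subsequence. Parts (b) and (c) and convergence of types then exclude a Gaussian limit.

We first prove (a) and (b) along subsequences. We then identify the law of $\Lambda$, and finally prove (c).

\subsection{Test spikes}
Let $M_1^N>M_2^N>\cdots$ be the eigenvalues of the compression of $X_t$ to the orthogonal complement of $\psi_1^0$, rescaled like $\Lambda^N$. We call this compression the minor. It does not depend on $a$. Let $L^N$ stand for either $\Lambda^N$ or $M^N$. Then
\begin{equation}\label{dbmL}
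dL_i^N=\sqrt{2/\beta}\,dB_i+\Big(\sum_{k\ne i}\frac1{L_i^N-L_k^N}-N\mathsf dS_1\Big)d\tau,
\end{equation}
each system having its own Brownian motions. We set
\[
G^N(z,\tau):=\sum_k\frac1{z-L_k^N(\tau)}-N\mathsf dS_1 .
\]

To estimate $L^N$ we move $a$ to a value $a'$, keep the noise, and apply Proposition \ref{p:apriori} with $\delta=1/20$ to the new spike. In the next two proofs, primes refer to the modified source. Let $\zeta_R(\tau)$ be the top eigenvalue for $a'=a+R\rho$, in the coordinates of $\Lambda^N$.

\begin{lemma}\label{l:probe}
Let $T\ge1$, $R\ge R_0(T)$ and $N\ge N_0(R,T)$. With probability at least $1-e^{-R^c}$, for all $|\tau|\le T$,
\begin{gather*}
|\zeta_R-R^2+\tau R|\le R^{2/3},\qquad\zeta_R-L_1^N\ge R^2/2,\qquad|G^N(\zeta_R)|\le CR,\\
\sum_k(\zeta_R-L_k^N)^{-2}\le C/R,\qquad\#\{k:L_k^N\ge-CR^2\}\ge cR^3 .
\end{gather*}
\end{lemma}

\begin{proof}
As $N\to\infty$, Taylor expansion gives $f'(t)=\nu(2R-\tau+o(1))$ and
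\begin{equation}\label{taylor}
a'+tS_1'-a-tS_1=\mathsf d\,(R^2-\tau R+o(1)),\qquad N\mathsf d\,(S_1'-S_1)=-R+o(1).
\end{equation}
Apply Proposition \ref{p:apriori} with final time $t(T)$. Then $\eps\asymp\kappa\asymp R^{-3/2}$. For $|\tau|\le T$ we have $u\ge1/2$ and $b\asymp1$, and the unit of length of the $\ell_i$ is of order $\mathsf d\sqrt R$. The bound on $\ell_1$ gives the first claim. The second follows from $L_1^N\le\zeta_{R/2}$ and the first claim for $R/2$.

Let $\Lambda_k'$ be the rescaled eigenvalues of the modified matrix, and $D_k:=\zeta_R-\Lambda_k'$ for $k\ge2$. We have $p_1-h=\pi_1-b\ell_1=O(K)$, $p_2\le C$ and $\pi_4\ge\eps^2$. These bounds translate into
\[
\sum_kD_k^{-1}=N\mathsf dS_1'+O(1),\qquad\sum_kD_k^{-2}\le C/R,\qquad\sum_kD_k^{-4}\ge cR^{-5}.
\]
The interlacing $\Lambda_k'\ge L_k^N\ge\Lambda_{k+1}'$ now gives the third and fourth claims. For a large constant $C'$, the terms with $D_k>C'R^2$ contribute at most $cR^{-5}/2$ to the last sum. Every term is at most $16R^{-8}$. So at least $cR^3/32$ of the $D_k$ are below $C'R^2$, which gives the last claim.
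\end{proof}

On this event at most $CR^3$ particles exceed $-R^2$, by the fourth bound. Hence
\begin{equation}\label{tail}
L_n^N\le-R^2\quad\text{and}\quad\sum_{k\ge n}(L_k^N)^{-2}\le C/R\qquad\text{for }n> CR^3 .
\end{equation}
The next lemma connects the window to the initial time.

\begin{lemma}\label{l:entr}
Let $T\ge T_0$ and $N\ge N_0(T)$. With probability at least $1-1/T$, for all $\tau\in[-1/\nu,-T]$,
\[
\big|\mm^N(\tau)^2-|\tau|\big|\le1,\qquad|\Lambda_1^N(\tau)|\le|\tau|,\qquad\Lambda_2^N(\tau)\le M_1^N(\tau)\le-c\tau^2 .
\]
\end{lemma}

\begin{proof}
The ranges $T_j\le|\tau|\le4T_j$, with $T_j=2^jT\le1/(2\nu)$, cover the interval. Apply Proposition \ref{p:apriori} with final time $t(-T_j)$. Here $r\asymp(\nu T_j)^{-1}$ and $\eps\asymp\kappa\asymp T_j^{-3/2}$. On the $j$-th range the unit of length is of order $\mathsf d\sqrt{T_j}$. Since $f=\nu|\tau|$, the bounds on $\pi_2$ and $\ell_1$ and \eqref{basic} give the first two claims.

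For the third take $a'=a-c_1\nu T_j$ with $c_1$ small. The new source satisfies Hypothesis \ref{hyp} with $2C_0$, and $f/2\le f'\le f$ up to the time $t(-T_j)$. So the same orders of magnitude apply to it. Moreover
\[
a+tS_1-(a'+tS_1')\ge(a-a')f'(t)\ge c\,\mathsf d\,T_j^2 .
\]
Therefore $M_1^N\le\Lambda_1'\le-cT_j^2+CK\sqrt{T_j}$. The failure probabilities, each at most $e^{-T_j^c}$, sum to less than $1/T$.
\end{proof}

\subsection{Limit points of the eigenvalue trajectories}

\begin{lemma}\label{l:compact}
Every subsequence has a further subsequence along which the matrix processes can be coupled so that the following holds almost surely.
\begin{enumerate}
\item[(i)] $\Lambda^N$ and $M^N$ converge to environments $\Lambda$ and $M$. The associated $\varphi_i^N$ converge locally uniformly to the $\varphi_i$, and the $G^N$ converge locally uniformly for $\Im z>0$.
\item[(ii)] For each integer $T$ and all large dyadic $R$, the bounds of Lemma \ref{l:probe} hold for all large $N$. For all large dyadic $T$, those of Lemma \ref{l:entr} hold for all large $N$.
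\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula gives, with primes now denoting $z$-derivatives,
\begin{equation}\label{burg}
dG^N=\Big(-G^N(G^N)'+\frac{2-\beta}{2\beta}(G^N)''\Big)d\tau+\sqrt{2/\beta}\sum_k\frac{dB_k}{(z-L_k^N)^2}.
\end{equation}
Fix $z$ with $\Im z>0$. On the event of Lemma \ref{l:probe} we have $|z-L_k^N|\ge c(z,R)|\zeta_R-L_k^N|$. So $G^N(z,\cdot)$, its drift and its diffusion coefficient are bounded on $[-T,T]$, and $G^N(z,\cdot)$ is tight. The variables $\sup_{|\tau|\le T}|L_k^N|$ are tight by the same lemma.

Apply Skorokhod's theorem to these objects, for a countable dense set of $z$, together with the indicators of the events in (ii). The Borel--Cantelli lemma for the limiting indicators gives (ii). If $\tau_N\to\tau$, the Nevanlinna functions $-G^N(\cdot,\tau_N)$ converge, hence their counting measures converge vaguely. Thus $L_k^N(\tau_N)$ tends to the $k$-th largest atom $L_k(\tau)$ of the limit, counted with multiplicity. So $L_k$ is continuous and $L_k^N\to L_k$ locally uniformly. By \eqref{tail}, it remains only to exclude collisions in the limit.

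Fix a set $I$ of $n\ge2$ consecutive indices, a time $\sigma$ and $J>1$. Let $\bar L$ be the mean of the $L_k^N$, $k\in I$, and put
\[
Q:=\sum_{k\in I}(L_k^N-\bar L)^2,\qquad\Phi:=\sum_{l\notin I}\max_{k\in I}(L_l^N-L_k^N)^{-2}.
\]
Start at $\sigma$ and stop at $\sigma+1$, or earlier if $Q\ge J$ or $\Phi\ge J$. By \eqref{dbmL}, $Q$ has bracket density $8Q/\beta$ and drift at least
\[
(2/\beta+n)(n-1)-2\Phi Q\ge4/\beta-2JQ .
\]
For $0<\delta<1/4$, the drift of $\log(Q+\delta)$ is then at least $2\delta(Q+\delta)^{-2}-2J$. Optional stopping gives two bounds, uniform in $N$:
\begin{itemize}
\item the expected time spent in $\{Q\le\delta\}$ is at most $C_J\,\delta\log(1/\delta)$;
\item the probability that $Q(\sigma)\ge1/J$ and that $Q$ then reaches $\delta$ is at most $C_J/\log(1/\delta)$.
\end{itemize}

Suppose that the limit has a collision at $\tau_0$, and let $I$ be a maximal set of coinciding particles. It is finite by \eqref{tail}. The limiting $Q$ and $\Phi$ stay below some integer $J$ on a short rational interval around $\tau_0$, and the same is true for large $N$. By the first bound and Fatou's lemma, the zero set of $Q$ in such an interval is almost surely Lebesgue null. We can therefore move the left endpoint $\sigma<\tau_0$ and increase $J$ so that $Q(\sigma)>1/J$. By the second bound, each of these countably many events has probability zero.
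\end{proof}

From now on we work along such a subsequence. The \emph{$n$-truncation} of \eqref{sys} keeps the equations $i\le n$, sets $\xi_k=0$ for $k>n$, and leaves the $\varphi_i$ unchanged. Its second moments $u_i=[|\xi_i|^2]$ solve the overlap equation of \cite{WW,BY} with absorption:
\begin{equation}\label{heat}
\partial_\tau u_i=\sum_{k\le n,\,k\ne i}\frac{u_k}{(L_i-L_k)^2}-\varphi_iu_i .
\end{equation}
Let $q_{ik}^n(\sigma,\tau)$ be the propagator of \eqref{heat}. It is nonnegative and increasing in $n$, and its row and column sums are at most $1$. Consider the chain that jumps from $i$ to $l$ at rate $(L_i-L_l)^{-2}$, started from $k$ at time $\sigma$. The column sum $\sum_iq_{ik}^n(\sigma,\tau)$ is the probability that it stays in $\{1,\dots,n\}$ until $\tau$. We write $q^{N,n}$ for the propagator in $L^N$. Then $q^{N,n}\to q^n$ by Lemma \ref{l:compact}.

\begin{lemma}\label{l:escape}
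For $L=\Lambda$ or $L=M$, and for fixed $k$ and $\sigma<\tau$, almost surely $\sum_iq_{ik}^n(\sigma,\tau)\uparrow1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $J$ be the chain in the environment $L^N$. Take $z=\ii R^2$ and $\Psi:=z/(z-L_J^N)$. For $l\neq J$,
\[
\frac1{(L_l-L_J)^2}\Big(\frac1{z-L_l}-\frac1{z-L_J}\Big)+\frac1{(z-L_J)^2(L_J-L_l)}=\frac1{(z-L_J)^2(z-L_l)} .
\]
So, for the joint Markov process $(L^N,J)$, the drift of $\Psi$ is
\[
\frac{z\,G^N(z)}{(z-L_J^N)^2}+\frac{(2/\beta-1)z}{(z-L_J^N)^3}.
\]
On the event of Lemma \ref{l:probe} we have $|\zeta_R-L_l^N|\le4|z-L_l^N|$, and hence $|G^N(z)|<C_1R$ for a constant $C_1$. Stop when $J>n$, when $|G^N(z)|\ge C_1R$, or at time $\tau$. Until then the drift is $O(1/R)$.

The quantity $1-\Re\Psi=(L_J^N)^2/(R^4+(L_J^N)^2)$ lies in $[0,1]$. By \eqref{tail}, on the same event it is at least $1/2$ when $J>n> CR^3$. Optional stopping gives
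\[
\E\Big(1-\sum_iq_{ik}^{N,n}(\sigma,\tau)\Big)\le e^{-R^c}+\frac{C(\tau-\sigma)}R+2\,\E\frac{L_k^N(\sigma)^2}{R^4+L_k^N(\sigma)^2}.
\]
Let $N$, then $n$, then $R$ tend to infinity.
\end{proof}

\subsection{Convergence of the overlaps}\label{s:conv}
We freeze the environments and construct the solution from its conditional expectations. This is in the spirit of the Wiener solutions of Le Jan and Raimond \cite{LR}.

Let $\mathcal G$ be generated by the increments after time $\sigma$ of the $w_{ik}$ with $i,k\le n$, and by a sub-$\sigma$-field $\mathcal G^0$ of the past at time $\sigma$. Conditioning on $\mathcal G$ annihilates the stochastic integrals against the other $w_{ik}$, and commutes with the remaining integrals. Therefore:
\begin{itemize}
\item[$(*)$] If $\xi$ solves \eqref{sys}, or a truncation of order at least $n$, then $([\xi_i\mid\mathcal G])_{i\le n}$ solves the $n$-truncation, started at time $\sigma$ from $([\xi_i(\sigma)\mid\mathcal G^0])_{i\le n}$.
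\end{itemize}
We write $\mathcal G_{T,n}$ for the case where $\sigma=-T$ and $\mathcal G^0$ is trivial.

\emph{The mean.} We have $\mm^N(\tau)=\mm^N(-T)\exp(-\frac12\int_{-T}^\tau\varphi_1^N)$. By Lemma \ref{l:compact}(ii), for every large $T$ the upper and lower limits of $\mm^N(\tau)$ lie within a factor $1+O(1/T)$ of $\sqrt T\exp(-\frac12\int_{-T}^\tau\varphi_1)$. So the limit $\mm$ in (a) exists in $(0,\infty)$, and $\mm^N\to\mm$. The bounds of Lemma \ref{l:entr} pass to the limit. They show that
\[
\vartheta(\tau):=\int_{-\infty}^\tau\frac{\mm^2}{(\Lambda_1-\Lambda_2)^2}<\infty .
\]
The analogous integral $\vartheta^N$, taken from $-1/\nu$, satisfies $\limsup_N\vartheta^N(-T)\le CT^{-2}$ for large $T$.

\emph{Existence and uniqueness.} Let $\xi^{T,n}$ solve the $n$-truncation in $\Lambda$, started at time $-T$ from $\mm(-T)\delta_{i1}$. Its mean is $\mm\,\delta_{i1}$. Its variances solve \eqref{heat} with the additional source $\mm^2(\Lambda_1-\Lambda_i)^{-2}$ for $i\ne1$. By Duhamel's formula they are all at most $\vartheta(\tau)$. In the same way, the variances $v_k^N(\tau)$ of the $\xi_k^N(\tau)$ are at most $\vartheta^N(\tau)$.

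By $(*)$, $\xi_i^{T,n}(\tau)$ is a martingale for the directed family $\mathcal G_{T,n}$. It is bounded in $L^2$, so it converges in $L^2$ to some $\xi_i(\tau)$ as $T,n\to\infty$. If $D$ satisfies the $i$-th equation of \eqref{sys}, Doob's inequality gives
\begin{equation}\label{doob}
\Big[\sup_{\sigma\le\tau\le\sigma'}|D_i|^2\Big]\le4e^{\int_\sigma^{\sigma'}\varphi_i}\Big([|D_i(\sigma)|^2]+\int_\sigma^{\sigma'}\sum_{k\ne i}\frac{[|D_k|^2]}{(L_i-L_k)^2}\,d\tau\Big).
\end{equation}
By dominated convergence, the convergence is locally uniform in time and $\xi$ solves \eqref{sys}. Conversely, by $(*)$, any solution as in (a) has conditional expectations $\xi^{T,n}$. Being a function of $w$, it equals their limit. This proves (a).

\emph{Convergence.} Define $\xi^{N,T,n}$ in the same way from $\Lambda^N$ and $\mm^N$. By $(*)$, its first $n$ coordinates are those of $[\xi^N\mid\mathcal G_{T,n}]$. The propagator $q^{N,N}$ is doubly stochastic. So for every $i$, with propagators taken from $-T$ to $\tau$,
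\begin{align*}
\big[|\xi_i^N(\tau)-\xi_i^{N,T,n}(\tau)|^2\big]&=\sum_kq_{ik}^{N,N}v_k^N(-T)+\mm^N(-T)^2\big(q_{i1}^{N,N}-q_{i1}^{N,n}\big)\\
&\le\vartheta^N(-T)+\mm^N(-T)^2\Big(1-\sum_lq_{l1}^{N,n}\Big).
\end{align*}
The last bound is uniform in $i$ and increasing in $\tau$. By Lemma \ref{l:escape} it vanishes when $N$, then $n$, then the integer $T$ tend to infinity. By \eqref{doob}, each coordinate of the difference then tends to zero locally uniformly in time.

For fixed $T$ and $n$, the process $\xi^{N,T,n}$ converges in law to $\xi^{T,n}$, since these are finite linear systems with convergent coefficients. Hence $\mathcal Q^N\to\mathcal Q_\Lambda$ almost surely in our coupling. This is (b) along the subsequence.

\subsection{The law of the environment}
To finish the proof of (b), we show that the finite-dimensional laws of $\Lambda$ depend only on $\beta$. The starting point is edge universality for the minor, proved in Appendix \ref{a:airy}.

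\begin{proposition}\label{p:airy}
The process $(M_k(\tau)+\tau^2/4)_{k\ge1}$ is the Airy$_\beta$ line ensemble.
\end{proposition}

This ensemble is the edge limit of the stationary Gaussian Dyson Brownian motion \cite{La,HZ}, which is reversible. Hence $M(-\,\cdot)$ has the law of $M$.

Let $\phi_k^t$ be the eigenvectors of the minor, and set $g_k^N(\tau):=\sqrt{N/t_c}\,\langle\phi_k^t|H_t|\psi_1^0\rangle$. The column $H_t\psi_1^0$ is independent of the minor. So at a fixed time the $g_k^N$ are independent $\F$-valued Gaussians of variance $1+\nu\tau$, independent of $M^N$. Let $F^N$ be $\rho^{-1}$ times the Schur complement of the minor in $a+tS_1+\mathsf dz-X_t$. Then
\begin{equation}\label{schur}
F^N(z)-F^N(y)=\nu(z-y)+\sum_k|g_k^N|^2\Big(\frac1{y-M_k^N}-\frac1{z-M_k^N}\Big),
\end{equation}
and, almost surely at each fixed time,
\begin{equation}\label{roots}
F^N(\Lambda_i^N)=0,\qquad|\xi_i^N|^{-2}=(F^N)'(\Lambda_i^N),\qquad F^N(\zeta_R)=R .
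\end{equation}

Fix finitely many times, and let $\sigma$ be the first. For $\tau\ge\sigma$, the variable $g_k^N(\tau)$ differs by $o(1)$ in $L^2$ from
\[
\sqrt{N/t(\sigma)}\,\langle\phi_k^{t(\tau)}|H_{t(\sigma)}|\psi_1^0\rangle .
\]
These variables solve \eqref{sys} in the environment $M^N$, started from independent standard Gaussians. By $(*)$, the squared $L^2$ distance between the $i$-th of them and its $n$-truncation is $1-\sum_kq_{ik}^{N,n}(\sigma,\tau)$.

The generator in \eqref{heat} is symmetric, so reversing time transposes the propagator. By reversibility and Lemma \ref{l:escape}, the row sums $\sum_kq_{ik}^n(\sigma,\tau)$ in the environment $M$ tend to $1$ almost surely. Thus $(M^N,g^N)$ converges in law to $(M,g)$ at the chosen times. Here $g$ is the $L^2$ martingale limit of the truncated solutions in $M$, started from independent standard Gaussians. The law of $(M,g)$ depends only on $\beta$.

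Let $\tau$ be one of the chosen times and $y_R:=R^2-\tau R$. On the event of Lemma \ref{l:probe}, \eqref{schur} and \eqref{roots} give
\[
|F^N(y_R)-R|\le R^{2/3}\Big(\nu+C\sum_k\frac{|g_k^N|^2}{(y_R-M_k^N)^2}\Big),\qquad\sum_k\frac1{(y_R-M_k^N)^2}\le\frac CR .
\]
By independence, $F^N(y_R)-R\to0$ in probability as $N$, then $R$, tend to infinity. In the same way \eqref{tail} controls the tails of the series \eqref{schur}. So $F^N$ converges, jointly with $(M^N,g^N)$ and locally uniformly off the poles, to
\begin{equation}\label{F}
F(z,\tau)=\lim_{R\to\infty}\Big\{R+\sum_k|g_k(\tau)|^2\Big(\frac1{R^2-\tau R-M_k(\tau)}-\frac1{z-M_k(\tau)}\Big)\Big\},
\end{equation}
where the limit is in probability. Up to its sign, this is a time-dependent version of the Airy--Green function of \cite{BGS}. The use of \eqref{roots} at a fixed time follows \cite{BGS,BWZ}.

Almost surely no $g_k(\tau)$ vanishes. Hence $F(\cdot,\tau)$ increases from $-\infty$ to $+\infty$ on each interval $(M_i,M_{i-1})$, where $M_0=+\infty$. By \eqref{roots}, $\Lambda_i(\tau)$ is its unique zero there. This determines the law of $\Lambda$ and completes the proof of (b).

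\subsection{Tails of the principal component}
We prove (c). The quenched variance of $\xi_1(\tau)$ is at least that of $\xi_1^{T,2}(\tau)$. For $-T<\tau$ the latter is $\mm(-T)^2(q_{11}^2-q_{11}^1)>0$, the superscripts being truncation orders.

By \eqref{schur}, \eqref{roots} and interlacing,
\[
|\xi_1^N|^{-2}\ge(\Lambda_1^N-\Lambda_{n+1}^N)^{-2}\sum_{k\le n}|g_k^N|^2 .
\]
So the event $|\xi_1^N|^2>2(\Lambda_1^N-\Lambda_{n+1}^N)^2/n$ has probability at most $e^{-cn}$. This bound passes to the limit. By Markov's inequality and Borel--Cantelli, almost surely, for all large $n$,
\[
\mathcal Q_\Lambda\big(|\xi_1|^2>2(\Lambda_1-\Lambda_{n+1})^2/n\big)\le e^{-cn/2}.
\]
Lemma \ref{l:compact}(ii) and the last bound of Lemma \ref{l:probe} give $\Lambda_1-\Lambda_{n+1}\le Cn^{2/3}$ for large $n$. Thus $\mathcal Q_\Lambda(|\xi_1|>Cn^{1/6})\le e^{-cn/2}$, which proves (c) and ends the proof of Theorem \ref{t:crit}.\qed

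\section{Conclusion}
Under Hypothesis \ref{hyp}, Theorems \ref{t:gauss} and \ref{t:crit} describe the quenched law of the principal component from time zero through the critical window. We have not treated several spikes that become critical together, for which \cite{BW,BWZ} give the unconditional one-time law in finite rank. Nor have we treated the critical window of a spike in a gap with $S_3=0$. There Theorem \ref{t:gauss} applies as long as $t_c-t\gg N^{-1/2}$. We expect, but have not proved, that \eqref{sys} then takes over in an environment of Pearcey type.

\appendix

\section{Proof of the evolution equations \eqref{hier} and \eqref{theta}}\label{a:ito}
All sums exclude the index $1$. We compute at positive times; the formulas extend to $u=0$ by continuity. From \eqref{ell} and the identity $1/(\ell_j-\ell_k)=\eta_j\eta_k/(\eta_j-\eta_k)$,
\[
d\eta_j=\Big(-b\eta_j+\sum_{k\ne j}\frac{\eta_j^2\eta_k^2}{\eta_j-\eta_k}+\Big(\frac4\beta-2\Big)\eta_j^3\Big)du+\sqrt{2/\beta}\,\eta_j^2(dB_j-dB_1).
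\]
Symmetrization gives
\[
n\sum_{j\ne k}\frac{\eta_j^{n+1}\eta_k^2}{\eta_j-\eta_k}=\frac n2\sum_{l=2}^n(p_lp_{n+2-l}-p_{n+2}).
\]
So the $p_n$ satisfy \eqref{hier} with the extra drift $-nbp_n$. For $n\ge3$ this drift replaces $p_2$ by $\pi_2$. For $n=2$ we use $p_2^2-2bp_2-b'=\pi_2^2$. For $n=1$ we add $d(b\ell_1-h)=bp_1du+b\sqrt{2/\beta}\,dB_1$. This proves \eqref{hier}.

By \eqref{flow}, the drift of $|z_j|^2$ is
\[
p_2|z_j|^2+\eta_j^2(|Z|^2-|z_j|^2)+\sum_{k\ne j}\frac{\eta_j^2\eta_k^2}{(\eta_j-\eta_k)^2}(|z_k|^2-|z_j|^2).
\]
There is no cross variation between $z_j$ and $\eta_j$. With $\theta_4:=\sum_j\eta_j^4|z_j|^2\le\eta_*^2\theta$, the drift of $\theta$ is therefore
\[
(p_2-2b)\theta+|Z|^2\pi_4+\Big(\frac{12}\beta-5\Big)\theta_4+\sum_{j\ne k}|z_j|^2\eta_j^2\eta_k^2\Big\{\frac{\eta_k^2-\eta_j^2}{(\eta_j-\eta_k)^2}+\frac{2\eta_j}{\eta_j-\eta_k}\Big\}.
\]
The expression in braces equals $1$, so the last sum is $p_2\theta-\theta_4$. This gives the drift in \eqref{theta}. The martingale part is
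\begin{align*}
dU={}&2\sqrt{2/\beta}\sum_j\eta_j^3|z_j|^2(dB_j-dB_1)-2\sum_j\eta_j^3\,\Re(\bar z_jZ\,dw_{j1})\\
&+2\sum_{j<k}\eta_j\eta_k(\eta_j+\eta_k)\,\Re(\bar z_jz_k\,dw_{jk}).
\end{align*}
The first and third sums have bracket density $O(\eta_*^2\theta^2)$, and the second has bracket density $O(\eta_*^4|Z|^2\theta)$.\qed

\section{Proof of the edge limit for the minor}\label{a:airy}
Huang, Xu and Xu \cite{HXX} prove convergence of this type under regularity assumptions on the source. To have it under Hypothesis \ref{hyp}, we follow the same route. It combines the method of characteristics, as in \cite{AH}, with the following theorem of Huang and Zhang \cite[Theorem 1.15]{HZ}, quoted in the form of \cite[Theorem 2.1]{HXX}.

\smallskip
\emph{Let $(Y_\tau)_{\tau\in\R}$ be a continuous process of Nevanlinna functions whose measures are locally finite sums of unit masses. Assume the following.}
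\begin{enumerate}
\item[(H1)] \emph{There are $\mathfrak d>0$, deterministic times $\tau_j\to-\infty$ and tight variables $C_j$ such that the poles of $Y_{\tau_j}$ are at most $C_j$, and}
\[
|Y_{\tau_j}(z)-\sqrt z|\le\frac{C_j(\Im\sqrt z)^{1-\mathfrak d}}{\Im z}\quad\text{for }\Im z\ge C_j\sqrt{1+\max(\Re z,0)} .
\]
\item[(H2)] \emph{$dY=(\frac{2-\beta}{2\beta}Y''+YY'-\frac12)d\tau+d\mathcal M$, where the $\mathcal M(z)$ are continuous martingales with $d\langle\mathcal M(z),\mathcal M(z')\rangle=\frac2\beta\partial_z\partial_{z'}\frac{Y(z)-Y(z')}{z-z'}\,d\tau$, extended by continuity to $z=z'$.}
\end{enumerate}
\emph{Then the poles of $Y$ form the Airy$_\beta$ line ensemble.}
\smallskip

Take $L^N=M^N$, and let $Y_\tau(z)$ be the limit of $-G^N(z-\tau^2/4,\tau)-\tau/2$. Its poles are the $M_k+\tau^2/4$. By \eqref{burg}, (H2) holds exactly at finite $N$. It passes to the limit with local martingales, by the locally uniform convergence in Lemma \ref{l:compact}. These are true martingales, because on the event of Lemma \ref{l:probe} their brackets are bounded by a power of $R$.

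By \eqref{taylor}, replacing $a$ by $a+\rho\tau_0/2$ replaces $Y_0$ by $Y_{\tau_0}$. For large $N$ the new source satisfies Hypothesis \ref{hyp} with $2C_0$. So it suffices to prove (H1) at time $0$, with a tail bound on the constant that depends only on $C_0$. Let $E_J$ be the event that $M_1^N(\tau)\le J-c\tau^2$ for all $\tau\in[-1/\nu,0]$. By Lemmas \ref{l:probe} and \ref{l:entr}, $\limsup_N\P(E_J^c)\to0$ as $J\to\infty$, uniformly in the source. This bounds the poles.

The remaining notation is local to this appendix. Fix $v=x+\ii y$ with $xy\ge1$ and $y\ge y_0(J)$, where $y_0(J)\ge\sqrt J$ is large. Put $\omega=a+\rho v$. In rescaled coordinates, the line $t\mapsto\omega+\frac tN\sum_{j\ne1}(\omega-a_j)^{-1}$ is
\[
z_\tau=z_0-\tau v_N,\qquad z_0\to v^2,\qquad v_N\to v .
\]
Let $\eta:=\Im z_\tau$, let $D$ be the distance from $z_\tau$ to the $M_k^N(\tau)$, and set
\[
V:=\eta\,\big(G^N(z_\tau,\tau)+v_N\big).
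\]
Then $V$ vanishes at $\tau=-1/\nu$. For $\tau\le0$ and large $N$ we have $\eta=(1+o(1))\,y(2x+|\tau|)\ge1$. By \eqref{burg},
\[
dV=-\Big((G^N)'+\frac{\Im v_N}\eta\Big)V\,d\tau+\frac{2-\beta}{2\beta}\,\eta\,(G^N)''d\tau+\eta\sqrt{2/\beta}\sum_k\frac{dB_k}{(z_\tau-M_k^N)^2}.
\]
Moreover
\[
|(G^N)'|\le\sum_k|z_\tau-M_k^N|^{-2}=-\frac{\Im G^N}\eta\le\frac{\Im v_N}\eta+\frac{|V|}{\eta^2}.
\]
Since $\eta\le D$, it follows that until $|V|$ reaches $\sqrt y$,
\[
d|V|^2\le Cy^{3/2}(\eta^{-2}+D^{-1})\,d\tau+dU,\qquad d\langle U\rangle\le Cy^2D^{-1}d\tau,
\]
for a local martingale $U$. Put $I:=\int_{-1/\nu}^0yD^{-1}d\tau$. As $\int_{-1/\nu}^0\eta^{-2}d\tau\le1/y$, we get
\[
|V|^2\le C\sqrt y\,(1+I)+U,\qquad\langle U\rangle\le CyI .
\]

On $E_J$ we have $D\ge x^2-y^2+c\tau^2-J-1$. So $D\ge c(x+|\tau|)^2$ whenever $x+|\tau|\ge C_1y$, for a suitable constant $C_1$. If $x\ge C_1y$, this gives $I\le Cy/x$. Otherwise we also use $D\ge\eta$ and $x\ge1/y$, and get $I\le C\log y$. In both cases, on $E_J$, $|V|$ can reach $\sqrt y$ only if $U$ reaches $y/2$. The exponential martingale inequality gives
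\[
\P\big(|V(0)|\ge\sqrt y,\ E_J\big)\le\exp(-c|v|^{1/2}).
\]

Let $N\to\infty$, and sum over the points $z=v^2$ of a net of local mesh $|z|^{-1}$ in the region $\{\Im z\ge2,\ \Im\sqrt z\ge y_1\}$. The sum tends to $0$ as $y_1\to\infty$. The inequality $|Y'|\le\Im Y/\Im z$, which also holds for $\sqrt z$, extends the estimate from the net to the region:
\[
|Y_0(z)-\sqrt z|\le\frac{2(\Im\sqrt z)^{1/2}}{\Im z}.
\]
Finally, if $C_*\ge2$ and $\Im z\ge C_*\sqrt{1+\max(\Re z,0)}$, then $\Im\sqrt z\ge\sqrt{C_*}/2$. Taking $J$ and then $y_1$ large proves (H1) with $\mathfrak d=1/2$, and hence Proposition \ref{p:airy}.\qed

\end{document}
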